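\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bI}{\mathbf{I}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Convergence Proof for the\\ Cyclic Block Conditional Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the $O(1/k)$ rates of Beck, Pauwels and Sabach for the cyclic block conditional gradient method, in function values and in the optimality measure. One argument covers the predefined, adaptive and backtracking stepsizes: an exchange of two sums reduces the analysis of a cycle to a scalar inequality for a single block step. The constants are never larger than the original ones, and for the adaptive stepsize they can be smaller by a factor of the order of the number of blocks. The same reduction also gives a rate for exact line search without assuming that the objective is quadratic.
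\end{abstract}

\section{Introduction}

The conditional gradient method \cite{FW,LP,DH,J} is suited to large problems in which a linear subproblem is much cheaper than a projection. When the nonsmooth part of the objective is separable, the linear oracle can be called on one block of variables at a time. Random selection of the blocks was analyzed in \cite{LJ}. Beck, Pauwels and Sabach \cite{BPS} studied the Cyclic Block Conditional Gradient (CBCG) method and proved deterministic $O(1/k)$ rates for a predefined stepsize, an adaptive stepsize and a backtracking version of the latter.

Two different arguments are used in \cite{BPS}. The predefined stepsize leads to the usual conditional gradient recursion. The other two rules are treated through a longer chain of sufficient decrease estimates for the squared block optimality measures, in the manner of \cite{BT}. These results are restated and applied in \cite{BPW}. The closest later work is by Braun, Halbey, Pokutta and Woodstock \cite{BHPW}, whose technique is also used in \cite{HW}. It allows much more general block selection rules, but it concerns constrained smooth problems, with one smoothness constant for all the blocks. Its proof combines the perspective of the Huber function, cocoercivity of the gradient, and a telescoping sum over the blocks that are still to be updated.

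In this paper we show that all three rules satisfy the usual recursion. The proof has two steps.
\begin{itemize}
\item The gradient changes during a cycle. We charge the resulting error to the block step that \emph{causes} the change, rather than to the blocks affected by it. Each charge is at most linear in the length of that one step (Lemma \ref{L:split}). This is a simplified form of the telescoping in \cite[Lemma 1.4]{BHPW}, with a single direction kept fixed throughout the cycle.
\item The optimality condition of the adaptive stepsize contains the square of the same length with a negative sign, and this absorbs the charge (Lemma \ref{L:step}). Keeping such a term is a familiar device for proximal methods, see for example \cite{CT}. Here it replaces the whole sufficient decrease analysis of a cycle.
\end{itemize}

Section \ref{S:model} recalls the model and the method. The first step is carried out in Section \ref{S:measure}, and the three rates are proved in Section \ref{S:analysis}. Section \ref{S:further}, which is not needed for these rates, treats exact line search and changing block orders. Section \ref{S:compare} compares proofs and constants.

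\medskip
\noindent{\bf Conventions.} We keep the notation of \cite{BPS} and cite its results by their numbers in the arXiv version. Vector norms are Euclidean and matrix norms are spectral. A vector $\bx\in\R^n$ has blocks $\bx_i\in\R^{n_i}$, $i=1,\dots,N$, and $\bU_i$ is the embedding of the $i$th block, so that $\bx=\sum_i\bU_i\bx_i$. We write $\bA_i=\bA\bU_i$ and $\nabla_if=\bU_i^T\nabla f$.

\section{The Model and the Algorithm}\label{S:model}

\subsection{Formulation and Assumptions}

Given $\bA\in\R^{m\times n}$, the problem is
\[
H^*=\min_{\bx\in\R^n}\{H(\bx)\equiv f(\bx)+g(\bx)\},\qquad f(\bx)=F(\bA\bx),\qquad g(\bx)=\sum_{i=1}^Ng_i(\bx_i).
\]
The assumptions are those of \cite{BPS}.

\begin{assumption}\label{A:1}
Each $g_i$ is proper, closed and convex. Its domain $X_i$ is compact with diameter $D_i$, and $g_i$ is $l_i$-Lipschitz on $X_i$. With $X=X_1\times\dots\times X_N$, the function $F$ is convex and continuously differentiable on $\bA X$, and $\nabla F$ is $L_F$-Lipschitz there.
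\end{assumption}

\begin{assumption}\label{A:2}
There are constants $\beta_i>0$ such that $\|\nabla F(\bA\bx+\bA_i\bh_i)-\nabla F(\bA\bx)\|\le\beta_i\|\bA_i\bh_i\|$ whenever $\bx$ and $\bx+\bU_i\bh_i$ lie in $X$.
\end{assumption}

Put $D^2=\sum_iD_i^2$, $\beta_{\min}=\min_i\beta_i$ and $L_i=\min\{\beta_i,L_F\}$. Let $\rho_i$ and $\rho$ be the diameters of $\bA_iX_i$ and $\bA X$. Then
\begin{equation}\label{diam}
\rho_i\le\|\bA_i\|D_i,\qquad \rho\le\|\bA\|D,\qquad \rho\le\sum_i\rho_i\le\sqrt N\,D\max_i\|\bA_i\|.
\end{equation}
For $\bx,\bx+\bh\in X$ we have the standard descent inequality
\begin{equation}\label{descent}
f(\bx+\bh)-f(\bx)-\ip{\nabla f(\bx),\bh}=\int_0^1\ip{\nabla F(\bA\bx+\lambda\bA\bh)-\nabla F(\bA\bx),\bA\bh}\,d\lambda\le\frac c2\|\bA\bh\|^2,
\end{equation}
with $c=L_F$ in general, and with $c=\beta_i$ if $\bh$ is supported on block $i$.

\subsection{The CBCG Method}

\begin{center}
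\fbox{\parbox{0.92\textwidth}{
{\bf Initialization.} Choose $\bx^0\in X$.\\
{\bf General Step.} For $k=0,1,\dots$, set $\bx^{k,0}=\bx^k$. For $i=1,\dots,N$, compute
\[
\bp_i^k\in\argmin_{\bp_i\in X_i}\{\ip{\nabla_if(\bx^{k,i-1}),\bp_i}+g_i(\bp_i)\},\qquad
\bx^{k,i}=\bx^{k,i-1}+\alpha_i^k\bU_i(\bp_i^k-\bx_i^k),
\]
with a stepsize $\alpha_i^k\in[0,1]$. Then set $\bx^{k+1}=\bx^{k,N}$.}}
\end{center}
All these points lie in $X$, and $\bx^{k,i-1}$ agrees with $\bx^k$ in the blocks $i,\dots,N$. The stepsize rules are specified in Section \ref{S:analysis}.

\section{The Optimality Measure}\label{S:measure}

For $\bx\in X$ let
\begin{equation}\label{Sdef}
S_i(\bx)=\max_{\bp_i\in X_i}\{\ip{\nabla_if(\bx),\bx_i-\bp_i}+g_i(\bx_i)-g_i(\bp_i)\}\ge0,\qquad S(\bx)=\sum_{i=1}^NS_i(\bx).
\end{equation}
Taking for $\bp$ a minimizer of $H$ and using the convexity of $f$ gives
\begin{equation}\label{gap}
S(\bx)\ge H(\bx)-H^*.
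\end{equation}

Fix a cycle $k$. Dropping $k$ from the notation, we describe its $i$th step by $\alpha_i=\alpha_i^k$ and
\[
s_i=S_i(\bx^{k,i-1}),\qquad r_i=\|\bA_i(\bp_i^k-\bx_i^k)\|\le\rho_i,\qquad e_i=\alpha_ir_i,\qquad \Delta_i=H(\bx^{k,i-1})-H(\bx^{k,i}).
\]
Thus $e_i=\|\bA(\bx^{k,i}-\bx^{k,i-1})\|$ is the length of the step. Choose $\bd$ so that $\bx_i^k+\bd_i$ attains the maximum defining $S_i(\bx^k)$ for every $i$, and set
\[
\bw^i=\sum_{j>i}\bU_j\bd_j,\qquad \delta_i=\ip{\nabla f(\bx^{k,i})-\nabla f(\bx^{k,i-1}),\bw^i}.
\]
The number $\delta_i$ measures the effect of step $i$ on all later blocks.

\begin{lemma}\label{L:split}
For any stepsizes, $S(\bx^k)\le\sum_{i=1}^N(s_i+\delta_i)$, and $\delta_i\le L_i\rho\,e_i$ for every $i$.
\end{lemma}

\begin{proof}
The point $\bx_j^k+\bd_j$ is optimal in the definition of $S_j(\bx^k)$ and feasible in that of $s_j$. Since $\bx_j^{k,j-1}=\bx_j^k$, the terms involving $g_j$ cancel, and
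\[
S_j(\bx^k)-s_j\le\ip{\nabla_jf(\bx^{k,j-1})-\nabla_jf(\bx^k),\bd_j}=\sum_{i<j}\ip{\nabla_jf(\bx^{k,i})-\nabla_jf(\bx^{k,i-1}),\bd_j}.
\]
Summing over $j$ and exchanging the two sums proves the first claim. For the second, write $\delta_i=\ip{\nabla F(\bA\bx^{k,i})-\nabla F(\bA\bx^{k,i-1}),\bA\bw^i}$. The first vector has norm at most $L_ie_i$ by the two assumptions, and $\|\bA\bw^i\|\le\rho$ because $\bx^k+\bw^i\in X$.
\end{proof}

\section{Convergence Analysis}\label{S:analysis}

The point $\bp_i^k$ attains the maximum defining $s_i$. Hence \eqref{descent} and the convexity of $g_i$ give
\begin{equation}\label{model}
H(\bx^{k,i-1})-H\big(\bx^{k,i-1}+\tau\bU_i(\bp_i^k-\bx_i^k)\big)\ge\tau s_i-\frac{\beta_i}2\tau^2r_i^2,\qquad\tau\in[0,1].
\end{equation}
For each stepsize rule we shall check, for suitable $t\ge0$, a one-step inequality
\begin{equation}\label{block}
t(s_i+\delta_i)\le\Delta_i+c_it^2.
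\end{equation}
Write $a_k=H(\bx^k)-H^*$ and $b_k=S(\bx^k)$, so that $0\le a_k\le b_k$ by \eqref{gap}. By Lemma \ref{L:split}, summing \eqref{block} over $i$ gives, for any $\Gamma\ge\sum_ic_i$,
\begin{equation}\label{rec}
t\,b_k\le a_k-a_{k+1}+\Gamma t^2.
\end{equation}
This is the recursion of the classical method. Its consequences are well known (cf.\ \cite{DH,J,Bach}), and we include the proof for completeness.

\begin{lemma}\label{L:rec}
Let $0\le a_k\le b_k$ for all $k\ge0$, and let $\Gamma\ge0$.
\begin{itemize}
\item[\rm(a)] If \eqref{rec} holds for every $k\ge0$ with $t=2/(k+2)$, then for $k\ge1$
\[
a_k\le\frac{4\Gamma}{k+2},\qquad\min_{\lceil k/2\rceil\le j\le k}b_j\le\frac{16\Gamma}{k+4}.
\]
\item[\rm(b)] If \eqref{rec} holds for every $k\ge0$ and every $t\in[0,1/2]$, and $b_0\le\Gamma$, then for $k\ge0$
\[
a_k\le\frac{4\Gamma}{k+4},\qquad\min_{0\le j\le k}b_j\le\frac{8\Gamma}{k+4}.
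\]
\end{itemize}
\end{lemma}

\begin{proof}
With $t=2/q$ and $q\ge2$, \eqref{rec} gives $a_{k+1}\le(1-2/q)a_k+4\Gamma/q^2$. If $a_k\le4\Gamma/q$, or if $q=2$, this is at most $4\Gamma(q-1)/q^2\le4\Gamma/(q+1)$. The bounds on $a_k$ follow by induction, with $q=k+2$ in (a) and $q=k+4$ in (b).

Summing \eqref{rec} over the indices $j=\ell,\dots,k$, with parameters $t_j>0$, gives
\[
\min_{\ell\le j\le k}b_j\le\frac{a_\ell}{T}+\Gamma\max_{\ell\le j\le k}t_j,\qquad T=\sum_{j=\ell}^kt_j.
\]
In (a) take $\ell=\lceil k/2\rceil$. Then $T\ge(k+1)/(k+2)\ge2/3$, so the right side is at most $8\Gamma/(\ell+2)\le16\Gamma/(k+4)$. In (b) the claim for $k\le4$ follows from $b_0\le\Gamma$. For $k>4$ take $t_j=4/(k+4)$ and $\ell=\lfloor k/2\rfloor-1$. Then $T\ge2$ and $a_\ell\le8\Gamma/(k+4)$, so the right side is at most $8\Gamma/(k+4)$.
\end{proof}

\subsection{The Predefined Stepsize}

The predefined rule is $\alpha_i^k=2/(k+2)$. The constant of \cite[Theorem 4.5]{BPS} is
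\[
C_1=\sum_{i=1}^N\beta_i\|\bA_i\|^2D_i^2+2L_FD\|\bA\|\sum_{i=1}^ND_i\|\bA_i\|.
\]

\begin{theorem}[Rate for the predefined stepsize]\label{T:pre}
Let $\Gamma_1=\sum_i(\frac12\beta_i\rho_i^2+L_i\rho\rho_i)$. With the predefined stepsize, for every $k\ge1$,
\[
H(\bx^k)-H^*\le\frac{4\Gamma_1}{k+2}\le\frac{2C_1}{k+1},\qquad
\min_{\lceil k/2\rceil\le j\le k}S(\bx^j)\le\frac{16\Gamma_1}{k+4}\le\frac{8C_1}{k}.
\]
\end{theorem}

\begin{proof}
Let $t=\alpha_i=2/(k+2)$. By \eqref{model}, $ts_i\le\Delta_i+\frac12\beta_i\rho_i^2t^2$, and by Lemma \ref{L:split}, $t\delta_i\le L_i\rho\rho_it^2$. Their sum is \eqref{block} with $\sum_ic_i=\Gamma_1$, so Lemma \ref{L:rec}(a) applies. Finally, $\Gamma_1\le C_1/2$ by \eqref{diam}.
\end{proof}

\subsection{The Adaptive Stepsize}

For a parameter $\mu>0$, consider the stepsize
\begin{equation}\label{step}
\alpha_i\in\argmax_{\alpha\in[0,1]}\Big\{\alpha s_i-\frac\mu2\alpha^2r_i^2\Big\},
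\end{equation}
which equals $\min\{s_i/(\mu r_i^2),1\}$ when $r_i>0$. The adaptive rule is the choice $\mu=\beta_i$. The optimality condition of \eqref{step} is $(\tau-\alpha_i)(s_i-\mu\alpha_ir_i^2)\le0$ for all $\tau\in[0,1]$, that is,
\begin{equation}\label{opt}
\tau s_i\le\alpha_is_i+\tau\mu r_ie_i-\mu e_i^2,\qquad\tau\in[0,1].
\end{equation}
At $\tau=0$ this says $\mu e_i^2\le\alpha_is_i$, while \eqref{model} gives $\Delta_i\ge\alpha_is_i-\frac12\beta_ie_i^2$. So whenever $\mu\ge\beta_i$,
\begin{equation}\label{test}
\Delta_i\ge\tfrac12\alpha_is_i.
\end{equation}
The next lemma is the key step.

\begin{lemma}\label{L:step}
Let $\alpha_i$ be given by \eqref{step} for some $\mu>0$, and suppose that \eqref{test} holds. Then \eqref{block} holds for every $t\in[0,1/2]$ with $c_i=\mu\rho_i^2+L_i^2\rho^2/\mu$.
\end{lemma}

\begin{proof}
Put $\tau=2t$ in \eqref{opt}, divide by two, use \eqref{test}, and add $t\delta_i\le tL_i\rho e_i$. This gives
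\[
t(s_i+\delta_i)\le\Delta_i+t(\mu\rho_i+L_i\rho)e_i-\frac\mu2e_i^2\le\Delta_i+\frac{(\mu\rho_i+L_i\rho)^2}{2\mu}\,t^2\le\Delta_i+c_it^2,
\]
where we maximized over $e_i$ and then used $(u+v)^2\le2u^2+2v^2$.
\end{proof}

With $K_i=(l_i+\max_{\bx\in X}\|\nabla_if(\bx)\|)D_i$, the constant of \cite[Theorem 4.13]{BPS} is
\[
C_2=4\left[\max_i\max\{\beta_i\|\bA_i\|^2D_i^2,K_i\}+\frac{NL_F^2D^2\max_i\|\bA_i\|^2}{\beta_{\min}}\right].
\]

\begin{theorem}[Rate for the adaptive stepsize]\label{T:ada}
Let $\Gamma_2=\max\{S(\bx^0),\sum_i(\beta_i\rho_i^2+L_i^2\rho^2/\beta_i)\}$. With the adaptive stepsize, for every $k\ge0$,
\[
H(\bx^k)-H^*\le\frac{4\Gamma_2}{k+4}\le\frac{NC_2}{k+4},\qquad
\min_{0\le j\le k}S(\bx^j)\le\frac{8\Gamma_2}{k+4}\le\frac{2NC_2}{k+4}.
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{L:step} with $\mu=\beta_i$, and then Lemma \ref{L:rec}(b). The inequality $\Gamma_2\le NC_2/4$ holds term by term: $S_i(\bx^0)\le K_i$ by \eqref{Sdef}, while $\rho_i^2\le\|\bA_i\|^2D_i^2$ and $\rho^2\le ND^2\max_j\|\bA_j\|^2$ by \eqref{diam}.
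\end{proof}

\subsection{The Backtracking Version}

Fix $\kappa>1$ and $\beta_{\rm init}>0$, and set $\beta_i^{-1}=\beta_{\rm init}$ (the superscript is the cycle index). In cycle $k$, the backtracking rule tries $\mu=\beta_i^{k-1},\kappa\beta_i^{k-1},\kappa^2\beta_i^{k-1},\dots$ in \eqref{step}. It accepts the first value for which \eqref{test} holds and calls it $\beta_i^k$. Only values below $\beta_i$ can be rejected, so the search ends and
\begin{equation}\label{range}
\beta_{\rm init}\le\beta_i^k\le\bar\beta_i\equiv\max\{\kappa\beta_i,\beta_{\rm init}\}.
\end{equation}
The constant $C_3$ of \cite[Theorem 4.15]{BPS} is $C_2$ with $\bar\beta_i$ in place of $\beta_i$ and $\beta_{\rm init}$ in place of $\beta_{\min}$.

\begin{theorem}[Rate for backtracking]\label{T:back}
Let $\Gamma_3=\max\{S(\bx^0),\sum_i(\bar\beta_i\rho_i^2+L_i^2\rho^2/\beta_{\rm init})\}$. With backtracking, for every $k\ge0$,
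\[
H(\bx^k)-H^*\le\frac{4\Gamma_3}{k+4}\le\frac{NC_3}{k+4},\qquad
\min_{0\le j\le k}S(\bx^j)\le\frac{8\Gamma_3}{k+4}\le\frac{2NC_3}{k+4}.
\]
\end{theorem}

\begin{proof}
Lemma \ref{L:step} applies with $\mu=\beta_i^k$, and $\sum_ic_i\le\Gamma_3$ by \eqref{range}. Now use Lemma \ref{L:rec}(b). As before, $\Gamma_3\le NC_3/4$ by \eqref{diam} and $S_i(\bx^0)\le K_i$.
\end{proof}

\begin{remark}\rm
Two indexing slips in the statements of \cite{BPS} have been corrected above. To see that this is necessary, take $N=n=1$, $\bA=1$, $F\equiv0$, $L_F=\beta_1=0.1$, $g(x)=x$ on $[0,1]$, and $x^0=1$.
\begin{itemize}
\item The bound $2C_1/(k+1)$ is stated there for $k=0$ as well. In the example, $H(x^0)-H^*=1>0.6=2C_1$.
\item The backtracking counter starts there at $1$, so the first trial value is $\kappa\beta_{\rm init}$, although the analysis uses \eqref{range}. With $\beta_{\rm init}=1$ and $\kappa=10$, the example then gives $H(x^1)-H^*=0.9>0.808=C_3/5$. Theorem \ref{T:back} covers that initialization with $\kappa\beta_{\rm init}$ in place of $\beta_{\rm init}$, which yields the bound as printed whenever $\beta_{\rm init}\le\beta_{\min}$.
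\end{itemize}
\end{remark}

\begin{remark}\rm
Apart from \eqref{descent}, Assumption \ref{A:2} was used only to replace $L_F$ by $L_i$ in Lemma \ref{L:split}. If the $\beta_i$ are only known to satisfy \eqref{descent}, as are the Lipschitz constants of the partial gradients when $\bA=\bI$, then all the proofs hold with $L_i=L_F$. The bounds in terms of $C_1$, $C_2$ and $C_3$ are unchanged.
\end{remark}

\section{Further Consequences}\label{S:further}

\subsection{Exact Line Search}

Under exact line search, $\alpha_i^k$ is any minimizer of $H(\bx^{k,i-1}+\alpha\bU_i(\bp_i^k-\bx_i^k))$ over $\alpha\in[0,1]$. In \cite{BPS} this rule is treated for quadratic $f$, and the general case is posed as an open problem. The obstacle is that $\Delta_i$ no longer controls the length of the step. It does, however, control $\delta_i$. A similar obstacle for exact block minimization was overcome in \cite[Section 6]{HWRL} by means of cocoercivity. Since $F$ is smooth only on $\bA X$, we use instead the standard proof of cocoercivity \cite[Theorem 2.1.5]{N}, with a feasible test point.

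\begin{theorem}[Rate for exact line search]\label{T:exact}
Let $\Gamma_4=\max\{S(\bx^0),\sum_i\beta_i\rho_i^2+NL_F\rho^2\}$. With exact line search, for every $k\ge0$,
\[
H(\bx^k)-H^*\le\frac{4\Gamma_4}{k+4},\qquad\min_{0\le j\le k}S(\bx^j)\le\frac{8\Gamma_4}{k+4}.
\]
\end{theorem}

\begin{proof}
Let $t\in[0,1/2]$, $\tau=2t$, $\by=\bx^{k,i-1}$ and $\bz=\bx^{k,i}$. The line search does at least as well as the stepsize $\tau$, so \eqref{model} gives
\begin{equation}\label{ls1}
\tau s_i\le\Delta_i+\tfrac12\beta_i\rho_i^2\tau^2.
\end{equation}
For $\lambda\in(0,1]$, the optimality of $\bz$ and the convexity of $g$ give
\[
0\le H(\bz+\lambda(\by-\bz))-H(\bz)\le f(\bz+\lambda(\by-\bz))-f(\bz)+\lambda(g(\by)-g(\bz)).
\]
Dividing by $\lambda$ and letting $\lambda\to0$, we get $\ip{\nabla f(\bz),\by-\bz}\ge g(\bz)-g(\by)$. The point $\by+\tau\bw^i$ lies in $X$, because $\by$ agrees with $\bx^k$ in the blocks $j>i$. By the convexity of $f$ and \eqref{descent},
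\[
f(\bz)+\ip{\nabla f(\bz),\by-\bz+\tau\bw^i}\le f(\by+\tau\bw^i)\le f(\by)+\tau\ip{\nabla f(\by),\bw^i}+\tfrac12L_F\rho^2\tau^2.
\]
Together these give $\tau\delta_i\le\Delta_i+\frac12L_F\rho^2\tau^2$. Averaging this with \eqref{ls1} yields \eqref{block} with $c_i=\beta_i\rho_i^2+L_F\rho^2$, and Lemma \ref{L:rec}(b) applies.
\end{proof}

\subsection{Changing the Order of the Blocks}

Inequality \eqref{rec} involves a single cycle, and the constants $\Gamma_1,\dots,\Gamma_4$ do not depend on how the blocks are numbered. All four theorems therefore remain true when each cycle visits the blocks in its own order, for instance a random one.

\section{Comparison with Existing Results}\label{S:compare}

For the predefined stepsize, our proof is a shorter arrangement of the one in \cite{BPS}. The main simplification concerns the other two rules. There, \cite{BPS} separates full from interior steps twice to bound $s_i^2$ by $\Delta_i$ (Lemmas 4.6 and 4.7), bounds the accumulated displacement by the decrease over a cycle (Lemma 4.8), and combines these with a Lipschitz property of $S_i$ (Lemma 3.2) to bound $S(\bx^k)^2$ (Lemma 4.10). A second lemma on sequences is then needed (Lemma 4.12). Here Lemmas \ref{L:split} and \ref{L:step} lead directly to the recursion used for the predefined rule. The optimality measures are never squared, full steps need no separate treatment, and the Lipschitz continuity of $g_i$ serves only to compare constants.

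Compared with \cite{BHPW}, the proof needs neither the Huber perspective function and its associated lemmas nor cocoercivity, which requires a smooth convex extension of the objective to the whole space. It also covers general $g_i$ and block-dependent parameters, as the theorems of \cite{BPS} require. It does not address the parallel updates or the nonconvex objectives treated in \cite{BHPW}.

The constants improve as well. Since $L_i\le\beta_i$ and $\rho_i\le\rho$,
\[
\Gamma_2\le\max\Big\{S(\bx^0),\,2\rho^2\sum_{i=1}^N\beta_i\Big\},
\]
which involves neither $L_F$ nor $1/\beta_{\min}$. For $\bA=\bI$ and $\beta_i=L_F$, the sum in the definition of $\Gamma_2$ equals $(N+1)L_FD^2$, whereas $NC_2/4\ge N^2L_FD^2$. When the $g_i$ are indicator functions, linear dependence on $N$ in this case already follows from \cite{BHPW}. Finally, for $\bA=\bI$ and the admissible choice $\beta_i=\sqrt NL_F$, the same sum equals $2\sqrt NL_FD^2$. Apart from the term $S(\bx^0)$, the adaptive rule then has the $\sqrt N$ dependence that \cite{BPS} obtains for the predefined rule.

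\end{document}
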